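# Noisy AND/OR Relational Bayesian Networks: A Dichotomy for Approximate Inference with Positive Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In DL-Lite Bayesian networks, the probability of positive evidence reduces to counting edge covers, and so it can be approximated far beyond the reach of treewidth. We determine how far this phenomenon extends. Consider any fixed network given by nonrecursive, constant-free, noisy AND/OR rules, of any arity and depth, with the probabilities of all groundings given as input. We define a decidable obstruction, called a fork. If there is no fork, the probability of positive evidence can be approximated to relative error $\varepsilon$ in randomized time polynomial in the input size, in $1/\varepsilon$, and in the inverse of the least nonzero input probability. If there is a fork, approximation is #BIS-hard, even with probabilities from a fixed finite set. Under a simple further condition it is NP-hard. The algorithm rests on a rapid mixing theorem for edge covers with hidden states and nested constraints.

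## 1 Introduction

Two things make relational inference difficult: individuals differ from one another, and observations are numerous. The first defeats algorithms that rely on symmetry. The second defeats rejection sampling, because the evidence is exponentially unlikely.

Mauá and Cozman [22] found a language that copes with both. When a Bayesian network is specified in the description logic DL-Lite, the probability of positive evidence is a weighted count of edge covers. It can be computed exactly in the symmetric case, and approximation schemes for edge covers apply when the symmetry is broken. They asked which other languages behave in this way, naming the variants of DL-Lite and the logic $\mathcal{EL}$.

In this paper we settle the approximation question for all networks given by nonrecursive, constant-free, noisy AND/OR rules. For instance, take

$$
\begin{aligned}
\mathsf{staffed}(p,j)&\leftarrow \mathsf{assigned}(x,p,j),\ \mathsf{offers}(x,p,j,s),\ \mathsf{needs}(p,j,s),\\
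\mathsf{active}(p)&\leftarrow \mathsf{staffed}(p,j),\ \mathsf{funded}(p,j),\\
\mathsf{employed}(x)&\leftarrow \mathsf{assigned}(x,p,j).
\end{aligned}\tag{1}
$$

Here job $j$ of project $p$ is staffed when someone assigned to it offers a skill that it needs. Every grounding has its own probabilities, and any number of facts, in any layer, may be observed to be true. Our results give an efficient approximation for this network when probabilities are not extremely small. They also show that replacing $\mathsf{needs}(p,j,s)$ by $\mathsf{needs}(p,s)$ makes approximation NP-hard.

Our main contribution is a decidable condition on the rules, the presence of a *fork*, that separates two regimes for a fixed network with positive evidence.

- Without a fork, we can approximate the probability of the evidence and sample the posterior. The time is polynomial in the input size, the inverse error, and the inverse of the least nonzero probability (Theorem 1).
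- With a fork, approximation is at least as hard as approximately counting independent sets in bipartite graphs. If the fork is connected to what we call an existential hub, it is NP-hard (Theorem 2).

The first result also covers noise-free rules. The second uses the noise.

Section 2 fixes the language and Section 3 introduces forks. Sections 4 and 5 prove the two results. The first depends on a sampling theorem, which is proved in Section 6. Section 7 discusses earlier work, and Section 8 lists what remains open.

## 2 Noisy rules, and approximate counting

A *rule* has the form $\mathsf h(\bar x)\leftarrow \mathsf b_1(\bar y_1),\dots,\mathsf b_l(\bar y_l)$, where all arguments are logical variables. Relations and variables may be repeated, and a relation may head several rules. A *network* $\mathbb B$ is a finite set of rules in which no relation depends on itself, directly or indirectly. Let $k$ be its largest arity. The network is fixed, and the degrees of our polynomials depend on it.

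Individuals are natural numbers, and a domain $\mathcal D$ is a finite list of them. An *atom* is a grounding of a relation, and $\mathrm{ind}(x)$ is the set of individuals in atom $x$. The semantics uses independent Boolean *switches*:

- each atom has a *leak*;
- each ground rule has a *trigger*;
- each position in the body of a ground rule has a *waiver*.

An atom is true when its leak is on, or when it heads a ground rule whose trigger is on and whose body atoms are all true or waived. Thus each atom is a noisy-OR of noisy-ANDs. We say that an atom *owns* its leak and the switches of the ground rules it heads. To *force* an atom is to turn its leak on.

The input consists of $\mathcal D$, a rational probability for every switch, and a set $\mathbf E$ of atoms observed to be true, the *positive evidence*. We want $\mathbb P(\mathbf E)$. Let $\delta$ be the least nonzero probability in the input. For a relation that heads no rule, the leaks are the prior probabilities. Setting them to 0 or 1 expresses evidence of either sign on that relation.

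An *FPRAS* computes a value within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. The problem #BIS is to count independent sets in bipartite graphs. It is conjectured to have no FPRAS, and #BIS-hardness refers to approximation-preserving reductions [11]; see [21] for its present status.

Besides Menger's theorem, we use four known results.

- Increasing events of independent switches are positively correlated (Harris' inequality [14]).
- In a finite graph, the vertex sets that can be linked by disjoint paths into a given set are the independent sets of a matroid [25].
- A lazy reversible Markov chain with stationary law $\mu$ and conductance $\Phi$ is within total variation $\varepsilon$ of $\mu$ after $O(\Phi^{-2}\log(1/(\varepsilon\mu_{\min})))$ steps [26].
- For a graph $G$, let $Z_G=\sum_{\sigma}\lambda^{|\sigma|}10^{-\mathrm{mono}(\sigma)}$. Here $\sigma$ ranges over 0/1 labelings of the vertices, $|\sigma|$ counts ones, and $\mathrm{mono}(\sigma)$ counts edges with equal labels. Fix a rational $\lambda\ne1$ close to 1, so that this model is in the non-uniqueness region for degree 3. Approximating $Z_G$ is #BIS-hard on bipartite graphs of maximum degree 3 [2, Theorem 2]. On 3-regular graphs it has no FPRAS unless NP = RP [27].

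## 3 Hubs and forks

Ground $\mathbb B$ over all natural numbers. Let $\Gamma$ be the graph that joins the head of each ground rule, the *child*, to each of its body atoms, the *parents*. Paths ignore this orientation.

For a finite set $S$ of individuals, let $\Gamma_S$ be the subgraph induced by the atoms that mention some individual outside $S$. A *renaming* is a permutation that fixes each element of $S$ and moves finitely many individuals. Renamings are automorphisms of $\Gamma_S$.

An atom $y$ of $\Gamma_S$ is a *hub* if there is a path in $\Gamma_S$, starting at $y$, such that

- every later atom mentions an individual outside $S\cup\mathrm{ind}(y)$, and
- the last atom shares no individual outside $S$ with $y$.

The hub is *existential* if the path can be chosen to begin by going to a parent of $y$.

A *fork* consists of a set $S$ with $|S|<k$, an atom $v$ of $\Gamma_S$, and three paths in $\Gamma_S$ from $v$ to other hubs, disjoint apart from $v$. We require that, on two of the paths, the atoms following $v$ are either both children of $v$, or both in the body of one ground rule headed by $v$.

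*Example 1.* After positive evidence is pushed through conjunctions, the networks of [22] reduce to the rules $\mathsf{e_r}(x)\leftarrow\mathsf r(x,y)$ and $\mathsf{e^-_r}(y)\leftarrow\mathsf r(x,y)$. The groundings of $\mathsf{e_r}$ and $\mathsf{e^-_r}$ are existential hubs. There is no fork, since $\mathsf r$-atoms have degree two, the other atoms have no children, and bodies are single atoms.

*Example 2.* Network (1) has no fork. The atoms of $\mathsf{offers}$, $\mathsf{needs}$ and $\mathsf{funded}$ have degree one and lie on no path of a fork. Once they are ignored, bodies are single atoms. Only $\mathsf{assigned}$-atoms have two children, and they have degree two.

*Example 3.* Each of the following has a fork with $S=\emptyset$ whose paths end in existential hubs:

- the $\mathcal{EL}$ rule $\mathsf c(x)\leftarrow\mathsf r(x,y),\mathsf a(y)$, at $\mathsf a(1)$;
- the three projections $\mathsf e_i(x_i)\leftarrow\mathsf r(x_1,x_2,x_3)$, at $\mathsf r(1,2,3)$;
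- Example 1 together with $\mathsf s(x,y)\leftarrow\mathsf r(x,y)$ and $\mathsf{e_s}(x)\leftarrow\mathsf s(x,y)$, at $\mathsf r(1,2)$.

The rule $\mathsf c(z,x)\leftarrow\mathsf r(z,x,y),\mathsf a(z,y)$ has a fork with $|S|=1$, but none with $S=\emptyset$.

**Proposition 1.** *Let $C$ be a component of $\Gamma_S$.*

*(a) Either some individual outside $S$ occurs in all atoms of $C$, or $C$ contains a hub. In the latter case $C$ is invariant under renamings.*

*(b) Any two hubs $y,y'$ of $C$ are joined by a path that uses only $S\cup\mathrm{ind}(y)\cup\mathrm{ind}(y')$ and new individuals, and whose inner atoms each mention a new individual. The new individuals can avoid any given finite set. If $y'$ is existential, the path can enter it from a parent.*

*Proof.* A component with a hub clearly has no common individual outside $S$. Conversely, suppose $C$ has no such individual. Each $a\notin S$ is omitted by some atom of $C$. For all but finitely many $b$, the transposition $(a\,b)$ fixes this atom and so preserves $C$. As $(a\,a')=(a\,b)(a'\,b)(a\,b)$, every renaming preserves $C$.

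Take $x\in C$ and a path from $x$ to a renamed copy that shares only individuals of $S$ with it. The last atom on this path whose individuals all lie in $S\cup\mathrm{ind}(x)$ is a hub.

For (b), take the path that shows $y$ to be a hub, and rename its individuals outside $S\cup\mathrm{ind}(y)$ to new ones. Do the same for $y'$. The two last atoms now mention only $S$ and new individuals. Join them in $C$, and rename this third path, keeping its ends fixed, so that all its individuals outside $S$ are new. The union of the three paths contains the required path. □

Fix a component $C$ with a hub. Call an atom *central* if it has three paths to other hubs that are disjoint apart from it. Hubs are central by Proposition 1. The *blocks* are the components left when all central atoms are deleted from $C$.

**Proposition 2.** *A block has one or two central neighbors. Each of its atoms mentions every individual outside $S$ that occurs in these neighbors.*

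*Proof.* There is a central neighbor because $C$ is connected. If there were three, some atom $x$ of the block would reach them by three paths, disjoint apart from $x$. Since $x$ is not central, Menger's theorem gives a set $Z$ of at most two other atoms that meets all paths from $x$ to hubs. One of the three paths avoids $Z$. Its end is central, so it reaches a hub avoiding $Z$, a contradiction.

Suppose an atom of the block omits an individual $a\notin S$ that occurs in a central neighbor. Then $(a\,b)$ preserves the block for almost all $b$. This yields infinitely many central neighbors, again a contradiction. □

Let $v$ be central and let $x\in C$ be adjacent to it. The *direction* of $x$ is $x$ itself if $x$ is central. It is $u$ if $x$ lies in a block with central neighbors $v$ and $u\neq v$. Other neighbors of $v$ have no direction.

**Proposition 3.** *Let $|S|<k$ and let $v$ be central. There is no fork at $v$ for $S$ if and only if*

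*(i) the children of $v$ have at most one direction among them, and*

*(ii) the same holds for the body atoms of each ground rule headed by $v$.*

*Moreover, it is decidable whether a network has a fork.*

*Proof.* On a path of a fork, the direction of the atom after $v$ is the next central atom on the path. The three directions thus differ, and (i) or (ii) fails.

Conversely, let $x_1,x_2$ violate (i) or (ii), with directions $u_1\ne u_2$. There are disjoint paths from $x_i$ to $u_i$ in $C-v$. For any atom $z$, one of them avoids $z$, and its end $u_i$ reaches a hub avoiding both $v$ and $z$. By Menger's theorem, $\{x_1,x_2\}$ can be linked to hubs in $C-v$. So can some three neighbors of $v$. Matroid augmentation, in the union of these five paths, extends $\{x_1,x_2\}$ to a linked triple of neighbors. This is a fork.

All the notions above are invariant under renaming. Hence each relation among a bounded number of atoms is a union of finitely many equality patterns. Consider connectivity that avoids two given atoms, or that avoids all atoms over $S\cup\mathrm{ind}(y)$ for a given $y$. It is a least fixed point over these patterns, so it is computable. This yields the hubs, then the central atoms by Menger's theorem, then blocks and directions. It remains to test (i) and (ii) for each size $|S|<k$. □

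## 4 Marginal inferences without forks

Our first result is the following.

**Theorem 1.** *Fix a network with no fork. Given a domain, switch probabilities, positive evidence $\mathbf E$ and $\varepsilon\in(0,1)$, one can compute $\mathbb P(\mathbf E)$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the input size, $1/\varepsilon$ and $1/\delta$. If $\mathbb P(\mathbf E)>0$, one can sample the posterior on atoms within total variation $\varepsilon$ in the same time.*

In particular there is an FPRAS when probabilities are written in unary. The proof decomposes the network recursively, and at each level reduces to a generalization of edge covers.

**Adding leaks.** Call an atom *null* if it has probability zero. This is tested by turning on every switch of positive probability. If $\mathbf E$ contains a null atom, we return zero. Otherwise, wherever a null atom occurs in a body, multiply the probability of the trigger by that of the waiver, and set the waiver to one. The distribution of atoms is unchanged, and null atoms now influence nothing. Every other atom has probability at least $\delta^c$, where the constant $c$ bounds the number of switches in a derivation.

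Let $m$ be the number of atoms. Give each atom an independent *extra leak* of probability $\eta=\varepsilon\delta^c/m$. Write $\mathbf E^x$ for the event that $\mathbf E$ holds when $x$ is forced. Harris' inequality gives $\mathbb P(\mathbf E^x)\mathbb P(x)\le\mathbb P(\mathbf E)$. So each extra leak multiplies $\mathbb P(\mathbf E)$ by at most $1+\eta\delta^{-c}$, and together they multiply it by $1+O(\varepsilon)$. It follows that, in the new posterior, all extra leaks are off with probability $1-O(\varepsilon)$. On that event the new posterior is the old one. After rescaling $\varepsilon$, we may work in the new model.

It suffices to sample. Indeed, $\mathbb P(\mathbf E)=\prod_i\mathbb P(e_i\mid e_1,\dots,e_{i-1})$, where $\mathbf E=\{e_1,e_2,\dots\}$. Each factor is at least $\eta$ by Harris' inequality, so it can be estimated from polynomially many samples.

**Pieces.** A set $\mathcal P$ of atoms of $\Gamma$ is an *$S$-piece* if its atoms mention all of $S$, and its neighbors outside $\mathcal P$ mention only individuals of $S$. Take the switches over $\mathcal D$ owned by atoms of $\mathcal P$, regard all atoms outside $\mathcal P$ as true, and condition on $\mathbf E\cap\mathcal P$. We call this the *posterior of the piece*. The set of all atoms is an $\emptyset$-piece.

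We sample every piece by downward induction on $|S|$. Pieces with $|S|>k$ are empty. The decompositions below are read from the finite tables computed in Proposition 3.

An $S$-piece has at most a constant number $a$ of atoms $x$ with $\mathrm{ind}(x)=S$. The rest is a union of components of $\Gamma_S$, and is empty unless $|S|<k$. Sample the posteriors of these components independently, and sample the remaining switches from their priors. Accept if $\mathbf E\cap\mathcal P$ holds, and otherwise repeat. By monotonicity this event implies the events on which the components were conditioned, so an accepted sample has the right law. We accept whenever all the exceptional atoms have their extra leaks on, which has probability at least $\eta^a$.

It remains to sample one component $C$. If $C$ has no hub, Proposition 1 makes it a piece for a larger $S$, and induction applies. So assume $C$ has a hub.

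Let $\mathcal P_v$ be the union of the blocks whose only central neighbor is $v$. Let $\mathcal P_{uv}$ be the union of those with central neighbors $u$ and $v$. By Proposition 2 these are pieces, possibly empty, for larger sets $S$. From here on we consider only atoms over $\mathcal D$. Define independent random objects as follows.

- The object $s_v$ consists of a sample from the posterior of $\mathcal P_v$, and a sample from the prior of the switches owned by $v$, except its extra leak.
- The object $t_{uv}$ is a sample from the posterior of $\mathcal P_{uv}$.

By monotonicity again, the posterior of $C$ is the law of these objects and of the extra leaks of central atoms, conditioned on $\mathbf E\cap C$.

**Gate forests.** A *gate forest* has *variables* $t_1,\dots,t_n$ and a rooted forest of *gates*. The gates immediately below a gate are its *inputs*. Each variable is *attached* to at most two gates. Each gate $v$ has a *state* $s_v$, a *link* $\ell_v$ (trivial for roots), and a leak that is on with probability at least $\eta$. Variables, states, links and leaks are independent and have finite ranges. Gate $v$ *fires* if any of the following holds:

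1. its leak is on, or a given predicate $\alpha_v(s_v,\ell_v)$ holds;
2. for some attached $t_j$, a given predicate of $(s_v,t_j)$ holds;
3. some input $u$ has mode *on*, or has mode *pass* and fires.

Here the *mode* of $u$ is a given function of $(s_v,\ell_u)$ with values *on*, *pass* and *off*. The forest *accepts* if every root fires, and every other gate $v$ fires whenever a given predicate $d_v(s_v,\ell_v)$ holds. Edge covers are the case of isolated gates, constant states and Boolean variables.

**Proposition 4.** *There is a gate forest that accepts exactly when $\mathbf E\cap C$ holds. Its gates are the central atoms, its states are the $s_v$, its links and variables are the $t_{uv}$, and its leaks are the extra leaks.*

*Proof.* Order the atoms so that parents precede children. By Proposition 3(i), the children of a central atom $u$ have at most one direction, which we call $o(u)$. Make $u$ an input of $v$, with $\ell_u=t_{uv}$, if $o(u)=v$ and $u$ precedes $v$. This gives a forest. Every other $t_{uv}$ is a variable attached to $u$ and $v$.

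The parents of $v$ do not depend on $v$. So by Proposition 3(ii), the success of a ground rule headed by $v$ is determined by $s_v$ and, for at most one $u$, by $t_{uv}$ and the value of $u$. It is monotone in $u$, and it depends on $u$ only if $u$ is an input of $v$. Hence the truth of $v$ is described by conditions 1–3.

Now consider the evidence. That in $\mathcal P_v\cup\{v\}$ holds whenever $v$ is true, so it has the form $v\vee\chi_v(s_v)$. Given $t_{uv}$, that in $\mathcal P_{uv}$ is a monotone function $G(u,v)$ with $G(1,1)=1$. It depends on $u$ only if $o(u)=v$, and likewise for $v$.

Suppose $t_{uv}$ is a variable. Then $G$ depends on at most one end, say $v$. In that case $o(v)=u$, the gate $v$ is a root, and $G=v\vee\gamma_v(t_{uv})$.

Suppose instead that $u$ is an input of $v$. Write $G(u,v)=G(u,1)\wedge G'(u,v)$, where $G'=G$ if $G(0,1)=1$, and $G'(u,v)=G(1,v)$ otherwise. The first factor has the form $u\vee\gamma_u(\ell_u)$. The second is identically true unless $o(v)=u$. In that case $v$ is a root and $G'=v\vee\gamma_v(\ell_u,u)$, with $\gamma_v$ monotone in $u$.

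Each $v$ has received at most one $\gamma_v$, from the direction $o(v)$; let $\gamma_v$ be true if it has received none. The evidence is therefore $\bigwedge_v\big(v\vee(\chi_v\wedge\gamma_v)\big)$. For a gate that is not a root, put $d_v=\neg(\chi_v\wedge\gamma_v)$. A root is read by no other gate, so we add $\chi_v\wedge\gamma_v$ to its ways of firing. This has one of the forms 1–3. □

**Shrinking the ranges.** Let $X_1,\dots,X_r$ list the $s_v$ and $t_{uv}$. Their ranges are exponentially large, but we can sample them by induction. Draw a list of $M$ independent samples of each $X_i$, and replace $X_i$ by a uniform position in its list.

Let $Z$ and $\hat Z$ be the acceptance probabilities before and after this change. Then $\mathbb E\hat Z=Z$. For a set $I$ of indices, forcing at most $2|I|$ central atoms makes $X_I$ irrelevant. Hence $\mathbb P(\text{accept}\mid X_I)\le\eta^{-2|I|}Z$. Expand $\hat Z^2$ according to the set $I$ of lists in which two independent choices of positions agree:

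$$\mathbb E\hat Z^2\le\sum_I M^{-|I|}\,\mathbb E\big[\mathbb P(\text{accept}\mid X_I)^2\big]\le Z^2\Big(1+\frac1{M\eta^2}\Big)^r .$$

If the lists were drawn with density $\hat Z/Z$ relative to their actual law, a posterior sample of the new forest would be an exact posterior sample of the old one. The error in total variation is thus at most $\frac12\mathbb E|\hat Z/Z-1|$. For $\varepsilon'\le 1$ this is at most $\varepsilon'$ once $M\ge r/(\eta\varepsilon')^2$.

The new forest has tables of polynomial size, so Theorem 3 in Section 6 samples it in polynomial time. Each call of our procedure makes polynomially many recursive calls, each with a polynomially smaller error. The depth is at most $k+1$. This proves Theorem 1.

## 5 Marginal inferences with forks

We now show that every fork is an obstacle.

**Theorem 2.** *Fix a network with a fork. There is a finite set of rationals such that approximating the probability of positive evidence is #BIS-hard, even when all switch probabilities come from this set. If the component of $\Gamma_S$ containing the fork has an existential hub, the set can be chosen so that there is no FPRAS unless NP = RP.*

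We use copies of the fork as the vertices of a two-spin system, and paths of $\Gamma_S$ as its edges.

**Wires.** Call an inner atom of a path a *source* if both its neighbors on the path are its children, and a *sink* if both are its parents. By Proposition 1(b) we can prolong the three paths of the fork, its *legs*, through further hubs while keeping them disjoint. Directed paths in $\Gamma$ have bounded length, so we may assume that each leg contains two sources.

Copies of the fork that share no individual outside $S$ are disjoint. For each $i\in\{1,2,3\}$, use Proposition 1(b) to fix a path that joins the ends of leg $i$ in two copies. The resulting path between the two centers is a *wire of color $i$*. By renaming, we can join any two copies by such a wire. Different wires meet only at centers, provided each leg is used at most once. An unused leg is cut at its first source.

Set all leaks and triggers to zero, except as follows. To *use* a ground rule is to turn its trigger on and to waive exactly the body atoms that we do not select.

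- An inner atom with one parent on its path uses a rule to copy that parent.
- A source gets a leak in $(0,1)$ and becomes a free Boolean variable.
- A sink is placed in $\mathbf E$ and gets a leak $c$. It reads its two parents $z,z'$ either through two different ground rules, or through one. These choices contribute the factors $c+(1-c)(z\vee z')$ and $c+(1-c)zz'$ respectively. At least one choice is available, and we make the same choice in all copies.

As $2\times2$ matrices $K$, the two factors have cross ratios $K_{00}K_{11}/(K_{01}K_{10})$ equal to $c$ and $1/c$. Up to scaling of rows and columns, a sink therefore realizes every positive rational matrix whose determinant has the appropriate sign. That sign is negative in the first case and positive in the second.

**Centers.** Let legs 1 and 2 be the distinguished ones, and let $z_i$ be the first source on leg $i$.

Suppose legs 1 and 2 begin with children of $v$. If leg 3 does too, make $v$ a free variable $h$. Otherwise let $v$ copy $z_3$, and put $h=z_3$.

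Suppose instead that they begin in the body of one ground rule, which we use to compute $z_1z_2$. If leg 3 begins with a child, $v$ passes this value to the first sink of that leg. If it begins with a parent, we select that parent in the same rule if possible, and in a second rule otherwise, and we observe $v$. In every case we obtain a single factor, which is one of

$$c+(1-c)z_1z_2z_3=\sum_{h\in\{0,1\}}c^{1-h}(1-c)^h\prod_{i=1}^3[h\le z_i],\qquad z_1z_2\vee z_3=(z_1\vee z_3)(z_2\vee z_3).$$

In the second we have set the leak to zero, and we put $h=z_3$.

Thus $\mathbb P(\mathbf E)$ is the partition function of a pairwise Boolean model. Each copy has a variable $h$, and each wire is a chain of $2\times2$ matrices between two such variables. Through the leaks, every variable carries a unary weight with any positive rational ratio we choose. So we may scale rows and columns freely, at the cost of a known constant factor. An unused leg contributes a positive unary weight, which we cancel in the same way.

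**Edges.** Each matrix can be made arbitrarily close to a permutation matrix with the same sign of determinant. We have seen this for sinks. For $[h\le z]$ and $h\vee z$ it follows by scaling, since they have exactly one zero entry.

Consider a chain of wires through auxiliary copies. Its *sign* is the product of the signs of all its determinants. Let $K$ be a positive rational matrix whose determinant has this sign. Write the chain as $LXR$, where $X$ comes from a sink between two sources. When $L$ and $R$ are close enough to permutation matrices, $X=L^{-1}KR^{-1}$ is positive, and its determinant has the required sign. So the chain realizes $K$ exactly.

Let $G$ be bipartite with maximum degree 3, and color its edges properly with three colors. Take one copy of the fork for each vertex. Replace an edge of color $i$ by a chain of six wires with colors $i,j,l,j,l,i$, where $\{i,j,l\}=\{1,2,3\}$. Each color occurs twice, so the sign is positive.

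Let each chain realize $\left(\begin{smallmatrix}1&1/10\\1/10&1\end{smallmatrix}\right)$. Use unary weights $\lambda^h$ on one side of $G$ and $\lambda^{1-h}$ on the other. Exchanging 0 and 1 on the second side shows that $\mathbb P(\mathbf E)$ is $Z_G$ times a known constant. The domain has linear size. Only finitely many local configurations occur, so only finitely many probabilities are needed. This proves the first claim.

For the second claim we choose the wires differently. Join the end of leg $i$ to an existential hub $y$ whose individuals outside $S$ are new, entering $y$ from a parent. Complete the wire with a renamed copy of this half that fixes $\mathrm{ind}(y)$ and otherwise uses new individuals. Then $y$ is a sink that can read its parents through two different ground rules. The two halves have equal signs, so every wire is negative.

Given a 3-regular graph, assign the edges at each vertex to its three legs. An edge assigned to legs $i$ and $j$ becomes one wire if $i=j$, and three wires with colors $i,l,j$ otherwise. These chains are negative, so they realize $\left(\begin{smallmatrix}1/10&1\\1&1/10\end{smallmatrix}\right)$. With unary weights $\lambda^h$ we again obtain $Z_G$. This proves Theorem 2.

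## 6 Sampling gate forests

The *weight* of a gate forest is the function $t\mapsto\mathbb P(t,\text{accept})$ of its variables. We write $|g|$ for the total mass of a weight $g$. The *law* of the forest is its normalized weight.

**Theorem 3.** *Let a gate forest have leaks at least $\eta$ and $n\geq 1$ variables, each uniform on $M$ values. The lazy Gibbs sampler for its law has conductance at least $\eta^4/(8n^2M)$. If the forest is given by explicit tables, its variables, states, links and leaks can be sampled, conditioned on acceptance, within total variation $\varepsilon$ in time polynomial in its size, $1/\eta$ and $\log(1/\varepsilon)$.*

The idea is that a difference between two forests at a single gate can be moved around without ever splitting in two. Until the final step, we allow variables to have arbitrary distributions.

For a forest $F$, a gate $v$ and a set $X$ of its states, let $F[v,X]$ be the forest in which $v$ also fires whenever $s_v\in X$. We call $F[v,X]$ and $F[v,Y]$ *adjacent*. When $X$ contains all states, $v$ is *forced*, and the resulting weight $g$ does not depend on the distribution of $s_v$. Every $F[v,X]$ has weight between $\eta g$ and $g$. So adjacent forests have laws within a factor $\eta^{-2}$ of each other at every point.

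For a real function $f$, let $D_jf(t)$ be the largest absolute change in $f(t)$ obtainable by changing $t_j$, and let $Df=\sum_jD_jf$. Write $\mu f$ for an expectation. Call two laws *close* if, for all $f$,

$$|\mu f-\mu'f|\le\eta^{-2}\min(\mu Df,\ \mu'Df).$$

Equal laws are close. A mixture of close pairs, with the same coefficients on both sides, is close. We speak of pairs of weights when we mean their normalizations.

**Proposition 5.** *Let $g$ and $g_\omega\le g$ be nonzero weights, where $\omega$ ranges over a finite probability space. For an event $X$, put $W_X=\mathbb E_\omega[\,1_X\,g+1_{X^c}\,g_\omega]$. Then any pair $(W_X,W_Y)$ is a mixture of equal pairs and of pairs $(g,g_\omega)$ and $(g_\omega,g)$.*

*Proof.* Let $Z=\min(|W_X|,|W_Y|)$. Since $Z\ge\mathbb E|g_\omega|$, there are disjoint intervals $I_\omega\subseteq[0,1]$ of lengths $\mathbb P(\omega)|g_\omega|/Z$. In either law, the coefficient of the normalized $g_\omega$ is at most the length of $I_\omega$. Generate both laws from one uniform number. Each law uses $g_\omega$ on a suitable initial part of $I_\omega$, and $g$ everywhere else. □

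**Proposition 6.** *Adjacent gate forests have close laws.*

*Proof.* We use induction on the total number of variables, gates, attachments and forest edges. Apply Proposition 5 with $\omega=s_v$. We may then assume that $s_v$ is constant, that one forest has weight $B$, and that the other is the same forest with $v$ forced, of weight $A\ge B$.

*Case 1: a variable $t_j$ is attached to $v$.* Let $J$ be the set of its values that make $v$ fire. On $J$ the two weights agree. As $|B|\le|A|$, the event $J$ is at least as likely under $B$ as under $A$. So $(A,B)$ is a mixture of three pairs.

In the first, both are conditioned on $J$, and they are equal. In the second, both are conditioned on $J^c$. They then come from adjacent forests in which $t_j$ is no longer attached to $v$, so induction applies.

In the third, $A$ is conditioned on $J^c$ and $B$ on $J$. Condition further on values $t_j=a$ and $t_j=b$, chosen independently. Now $v$ is forced on both sides. The laws $\nu_a,\nu_b$ of the remaining variables come from forests that differ only at the other gate attached to $t_j$, if there is one. These forests are adjacent, so induction and the pointwise bound give

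$$|\nu_af(a,\cdot)-\nu_bf(b,\cdot)|\le\nu_aD_jf(b,\cdot)+|(\nu_a-\nu_b)f(b,\cdot)|\le\eta^{-2}\nu_bDf(b,\cdot).$$

The same holds with $a$ and $b$ exchanged, so this pair is close.

*Case 2: $v$ has no variables and no inputs.* If $v$ is a root, $A$ and $B$ are proportional. Otherwise $v$ is an input of a gate $x$. Condition on $\ell_v$ and on whether $v$ fires. Each of the two laws becomes a mixture of laws of forests $F'[x,X]$, where $F'$ is the forest without $v$. Couple these mixtures independently and use induction.

*Case 3: $v$ has an input $u$.* Let $g$ be the weight with both $u$ and $v$ forced. Define $\rho(t)\in[0,1)$ so that $(1-\rho)g$ is the weight when $u$ is forced, its mode is set to *off*, and $v$ is not forced.

Fix $t$ and $s_u=s$, and condition on all gates strictly below $u$ meeting their acceptance conditions. Let $N_s(t)$ be the probability that $u$ is fired by none of its leak, its variables and its inputs.

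Since $s_v$ is constant, the mode of $u$ depends only on $\ell_u$. Let $q$ be the probability that it is *off*, and let $p=1-q$. For each $s$, define the following probabilities over $\ell_u$:

$$R_s=\mathbb P(\neg\alpha_u,\ d_u,\ \text{off}),\qquad Q_s=\mathbb P(\neg\alpha_u,\ d_u,\ \text{not off}),\qquad T_s=\mathbb P(\neg\alpha_u,\ \neg d_u,\ \text{pass}).$$

Then $R_s\le q$ and $Q_s+T_s\le p$. Splitting on whether the mode is *off* gives $A=A_0+A_1$ and $B=B_0+B_1$, where

$$
\begin{aligned}
A_0&=g\,\mathbb E_s[q-R_sN_s],&\qquad B_0&=(1-\rho)A_0,\\
A_1&=g\,\mathbb E_s[p-Q_sN_s],& B_1&=A_1-g\rho\,\mathbb E_s[T_sN_s].
\end{aligned}
$$

We first adjust this splitting. Replace $(R_s,Q_s,T_s)$ by $(R_s-\kappa_s,\,Q_s+\kappa_s,\,T_s-\kappa_s)$, where $\kappa_s=\min(R_s,T_s)$. The sums $A$ and $B$ do not change, and the two inequalities still hold. So we may assume that $R_sT_s=0$ for every $s$.

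We claim that, if $pq>0$,

$$|B_0|/|A_0|\le|B_1|/|A_1|.\tag{2}$$

Write $\langle\cdot\rangle$ for expectation under the normalized $g$. Let $\Sigma=\{s:T_s>0\}$, let $\theta$ be its probability, and put $\beta=\langle\mathbb E_s[1_{s\notin\Sigma}(1-N_s)]\rangle$. If $\theta=0$, then $B_1=A_1$ and (2) holds.

Otherwise write $A_0/(qg)=a+h(t)$, where $a=\mathbb E_s[1-R_s/q]$ and $h=\mathbb E_s[(R_s/q)(1-N_s)]\ge0$. As $R_s$ vanishes on $\Sigma$, we have $a\ge\theta$ and $\langle h\rangle\le\beta$. Hence

$$1-\frac{|B_0|}{|A_0|}=\frac{\langle\rho(a+h)\rangle}{a+\langle h\rangle}\ge\langle\rho\rangle\frac{\theta}{\theta+\beta}.$$

Next let $b=\mathbb E_s[T_s]/p$, so that $0<b\le\theta$. From $Q_s+T_s\le p$ we get $\langle A_1/(pg)\rangle\ge b+\beta$. Hence

$$1-\frac{|B_1|}{|A_1|}\le\langle\rho\rangle\frac b{b+\beta}\le\langle\rho\rangle\frac\theta{\theta+\beta},$$

which proves (2).

By (2), the pair $(A,B)$ is a mixture of $(A_0,B_0)$, $(A_1,B_1)$ and $(A_0,B_1)$. If $pq=0$, only one of the first two occurs.

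The pair $(A_0,B_0)$ comes from forests that are adjacent at $v$, in which $u$ is cut from $v$ and made a root. The state of $u$ is extended by a coin that fires it with probability $1-R_s/q$, and this coin replaces $\alpha_u$. Induction applies.

For the other two pairs, let $\omega=(s,\xi)$ with $\xi$ uniform on $[0,1]$; only finitely many intervals of $\xi$ matter. Put

$$g_\omega=\begin{cases}g(1-\rho N_s)&\text{if }Q_s/p<\xi\le(Q_s+T_s)/p,\\ g(1-N_s)&\text{otherwise.}\end{cases}$$

Then $A_0/q$, $A_1/p$ and $B_1/p$ all have the form $W_X$. The complements $X^c$ are, respectively,

$$\{\xi\le R_s/q\},\qquad\{\xi\le Q_s/p\},\qquad\{\xi\le(Q_s+T_s)/p\}.$$

For $A_0$ this uses $R_sT_s=0$. By Proposition 5, two kinds of pair remain.

The pair $(g,\,g(1-N_s))$ comes from forests adjacent at $u$. In them $v$ is forced, and $u$ is cut off as a root with state $s$ and with $\alpha_u$ false.

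The pair $(g,\,g(1-\rho N_s))$ comes from forests adjacent at $v$. In them $u$ is deleted, and $v$ takes over its leak, variables and inputs, evaluated at $s_u=s$. Each variable is still attached to at most two gates.

Both kinds involve smaller forests, so induction completes the proof. □

*Proof of Theorem 3.* Let $\mu$ be the law. Fixing $t_1,\dots,t_{j-1}$ leaves a gate forest. Let $\nu_a,\nu_b$ be the laws of the later variables when, in addition, $t_j=a$ or $t_j=b$. Let $\nu$ be the law obtained by giving $a$ to one gate attached to $t_j$ and $b$ to the other. This forest is adjacent to both. Passing through $\nu$, Proposition 6 and the pointwise bound give

$$|\nu_af(a,\cdot)-\nu_bf(b,\cdot)|\le\eta^{-2}\big(\nu_aDf(a,\cdot)+\nu_bDf(b,\cdot)\big).$$

Average over $a$ and $b$, and then over $t_1,\dots,t_{j-1}$. Each increment of the martingale $\mu(f\mid t_1,\dots,t_j)$ has mean absolute value at most $2\eta^{-2}\mu Df$. Thus

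$$\mu|f-\mu f|\le2n\eta^{-2}\mu Df.$$

Let $f$ be the indicator of a set $U$ with $\mu(U)\le1/2$. The left side is then at least $\mu(U)$. Changing one variable changes the weight by a factor of at most $\eta^{-2}$, so the sampler makes each such change with probability at least $\eta^2/(2nM)$. By reversibility, the flow out of $U$ is at least

$$\frac{\eta^2}{4nM}\,\mu Df\ \ge\ \frac{\eta^4}{8n^2M}\,\mu(U).$$

Also $\mu_{\min}\ge M^{-n}\eta^{m'}$, where $m'$ is the number of gates. So the chain mixes in polynomial time.

Finally, once $t$ is fixed, the states, links and leaks interact only along the forest. Process the gates from the leaves upward. For each value of a gate's link, compute the probabilities that its subtree meets all conditions with the gate firing and not firing. Given the gate's state, its inputs are independent, so this takes polynomial time. It evaluates the weight, and a downward pass samples the remaining objects. The same computation handles forests with no variables. □

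## 7 Related work

The reduction from positive evidence to edge covers is due to Mauá and Cozman [22], who also pointed to the deterministic approximation schemes of [19, 20]. Their later study [7] treats exact inference for whole specification languages. Our language is a fragment of relational Bayesian networks [16] and of ProbLog [10]. Exact lifted methods handle evidence on binary relations under restrictions such as low Boolean rank [28].

Dalvi and Suciu [9] classified unions of conjunctive queries for exact evaluation. A single such query always has an FPRAS [17], whereas our evidence is a conjunction of unboundedly many. Heckerman's algorithm for noisy-OR networks [15] is exponential in the number of positive findings. The approximation of Dagum and Luby [8], which also excludes extreme probabilities, needs the number of observations to be small.

The trichotomy of Dyer, Goldberg and Jerrum [12] concerns constraints that may be placed on arbitrary variables. In our setting the rules restrict how variables are shared, and this restriction creates the tractable cases.

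Several methods go beyond edge covers. They include winding [23], couplings and spectral independence for symmetric log-concave constraints [6, 3], and the recent schemes for common bases of two matroids [24, 5]. To our knowledge, no earlier result covers the combination in Theorem 3 of many-valued edges, hidden states, nested constraints and arbitrary graphs.

We have borrowed several ideas. Following a single disagreement comes from the recursive coupling of Chen and Gu [6]. Turning couplings of conditional laws into a functional inequality is the approach of Chen, Feng, Ju, Miao, Yin and Zhang [4]; we use an $\ell_1$ version. The tilting by $\hat Z/Z$ is familiar from particle methods [1], and computation over equality patterns is standard for structures definable from equality [18].

## 8 Extensions, and conclusion

The first part of Theorem 2 cannot be strengthened for all networks without improving what is known about #BIS. The rules $\mathsf v(x,y)\leftarrow\mathsf a(x)$ and $\mathsf v(x,y)\leftarrow\mathsf b(y)$ have a fork. After the $\mathsf b$-atoms are complemented they describe a ferromagnetic Ising model with local fields, which reduces to #BIS [13]. We have not determined which other networks with forks are equivalent to #BIS.

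Two further questions remain. One is whether the dependence on $1/\delta$ in Theorem 1 can be removed. Already in Example 1, exponentially small probabilities encode the permanent. The other is the classification of noise-free rules. Theorem 1 applies to them, but logical implications can make a fork harmless, as happens for an observed conjunction of three existentials.

For nonrecursive noisy AND/OR rules with positive evidence, the boundary can now be computed from the rules. With a fork, the network simulates a #BIS-hard spin system. Without one, it decomposes into gate forests, and the tractability found in DL-Lite carries over to any arity and any depth.
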